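# A short proof of validity of the CC-(ℓ, S) formulation for the static joint chance-constrained lot-sizing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the static joint chance-constrained lot-sizing problem with finitely many scenarios of nonnegative demand and no initial inventory. Zhang, Gao and Luedtke proved that an extended mixed-integer programming formulation of this problem remains a valid model when their CC-(ℓ, S) inequalities are added. We give a simpler, self-contained proof of their theorem under the same assumptions. We split the demand of one satisfied scenario according to the period in which it is produced. Each part is bounded by both the production term and the setup term of its period, so a single summation gives the inequality for every set S.

**Mathematics Subject Classification** 90C11 · 90C15 · 90B30

## 1 Introduction

Lot-sizing models decide when to set up production of an item, and how much to make, over a finite sequence of periods. In the deterministic uncapacitated lot-sizing problem (ULS) [11], known demands must be met on time at the least total cost. In the static stochastic lot-sizing problem (SLS) considered here, the demands are random and the whole plan is fixed before any of them is seen. A joint chance constraint allows the plan to run short somewhere in the horizon with probability at most $\varepsilon$.

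Chance-constrained programming (CCP) originates with [4]. When only the right-hand side is random and there are finitely many scenarios, such a program can be written as a mixed-integer program with one binary variable per scenario. In [9] this program is strengthened by the mixing inequalities of [1, 6] and by an extended formulation based on sorting the scenarios.

For the deterministic ULS problem, the (ℓ, S) inequalities of [2] yield a description of the convex hull. The facility location formulation of [7] takes another approach, and records the period in which each demand is produced. Both are treated in [10].

A lot-sizing model with a joint chance constraint appears in [3], and the extended formulation of [9] is applied to SLS in [5]. Inequalities that combine the setup structure with the chance constraint are derived in [8]. The work closest to ours is that of Zhang, Gao and Luedtke [12], who add the CC-(ℓ, S) inequalities to the extended formulation. These inequalities may cut off integer points of that formulation. Theorem 1 of [12] shows that every feasible solution of SLS nevertheless survives, for a suitable choice of the auxiliary variables.

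We give a simpler proof of this theorem. The proof in [12] first verifies the constraints of the extended formulation. It then distinguishes whether $S$ contains a setup and, if it does, estimates the left-hand side through the first such setup. The same case distinction is used in [8, Proposition 3.2]. We replace these three steps by one count, which does not depend on $S$: of the first units produced, how many are made in each period?

The choice of the auxiliary variables and the resulting telescoping sum are those of [9, 12]. The count is an aggregated, first-in-first-out form of the assignment of production to demand in [7], and it is classical that such an assignment implies the deterministic (ℓ, S) inequalities [10]. Our contribution is to use it to shorten the chance-constrained argument. No result from these works is assumed.

Sections 2.1 and 2.2 recall the SLS formulation and its extended version. Section 2.3 contains the theorem and its proof, and Sect. 3 concludes.

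**Notation.** For an integer $n$ we write $[n]=\{1,\dots,n\}$, which is empty if $n\le 0$. For real numbers $a\le b$, $(a,b]$ is the half-open real interval of length $b-a$.

## 2 Formulations

### 2.1 SLS formulation

There are $T$ periods, the initial inventory is zero, and $\varepsilon\in(0,1)$ is the risk tolerance. Scenario $\omega\in\Omega=[m]$ has probability $\pi_\omega$ and demands $d_{\omega t}\ge 0$ for $t\in[T]$. The variables are the production levels $x_t$, the setup indicators $y_t$, the inventories $s_{\omega t}$, and the indicators $z_\omega$, where $z_\omega=0$ requires all demands of scenario $\omega$ to be met on time. We abbreviate cumulative production and cumulative demand by

$$X_i=\sum_{t=1}^{i}x_t,\qquad D_{\omega i}=\sum_{t=1}^{i}d_{\omega t},$$

so that $X_0=D_{\omega 0}=0$. Given cost vectors $\alpha,\beta,h$ and production bounds $M_i$, the SLS formulation is

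$$
\begin{aligned}
\min\quad & \alpha^\top x+\beta^\top y+\sum_{\omega\in\Omega}\pi_\omega h^\top s_\omega\\
& X_i\ge D_{\omega i}(1-z_\omega),\quad i\in[T],\ \omega\in\Omega && (1)\\
& \sum_{\omega\in\Omega}\pi_\omega z_\omega\le\varepsilon && (2)\\
& s_{\omega i}\ge X_i-D_{\omega i},\quad i\in[T],\ \omega\in\Omega && (3)\\
& x_i\le M_iy_i,\quad i\in[T] && (4)\\
& x\in\mathbb R_+^T,\quad s\in\mathbb R_+^{mT},\quad y\in\{0,1\}^T,\quad z\in\{0,1\}^m. && (5)
\end{aligned}
$$

### 2.2 An extended formulation of SLS

For each period $i$, list the scenarios as $\sigma^i_1,\dots,\sigma^i_m$ in nonincreasing order of $D_{\omega i}$, breaking ties arbitrarily. We write $D_{\sigma^i_j}$ for $D_{\sigma^i_j i}$, and let $q_i^*$ be the least $q$ with $\sum_{j=1}^{q}\pi_{\sigma^i_j}>\varepsilon$. The formulation E-SLS [5, 9, 12] has additional variables $w^i\in\{0,1\}^{q_i^*-1}$. It keeps the objective and (2)–(5), and replaces (1) by

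$$
\begin{aligned}
& X_i+\sum_{j=1}^{q_i^*-1}\big(D_{\sigma^i_j}-D_{\sigma^i_{j+1}}\big)w^i_j\ge D_{\sigma^i_1},\quad i\in[T] && (6)\\
& w^i_j\ge w^i_{j+1},\quad j\in[q_i^*-2],\ i\in[T] && (7)\\
& z_{\sigma^i_j}\ge w^i_j,\quad j\in[q_i^*-1],\ i\in[T]. && (8)
\end{aligned}
$$

A binary vector $w^i$ satisfies (7) exactly when it has a *threshold* $r_i\in[q_i^*]$, meaning that $w^i_j=1$ for $j<r_i$ and $w^i_j=0$ for $j\ge r_i$. In that case the sum in (6) telescopes:

$$\sum_{j=1}^{q_i^*-1}\big(D_{\sigma^i_j}-D_{\sigma^i_{j+1}}\big)w^i_j=D_{\sigma^i_1}-D_{\sigma^i_{r_i}}.\tag{9}$$

### 2.3 CC-(ℓ, S) inequalities for E-SLS

For $1\le t\le\ell\le T$, let $\bar D_{t\ell}=\max_{\omega\in\Omega}(D_{\omega\ell}-D_{\omega,t-1})$ be the largest total demand of any scenario in periods $t,\dots,\ell$.

**Definition 1** ([12]) Given $\ell\in[T]$ and $S\subseteq[\ell]$, put $\bar S=[\ell]\setminus S$. The associated CC-(ℓ, S) inequality is

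$$\sum_{t\in\bar S}x_t+\sum_{t\in S}\bar D_{t\ell}\,y_t+\sum_{j=1}^{q_\ell^*-1}\big(D_{\sigma^\ell_j}-D_{\sigma^\ell_{j+1}}\big)w^\ell_j\ge D_{\sigma^\ell_1}.\tag{10}$$

The formulation CC-(ℓ, S) consists of E-SLS together with all inequalities (10).

**Theorem 1** ([12, Theorem 1]) *A point $(x,s,y,z)$ is feasible for SLS if and only if there is a binary vector $w$ such that $(x,s,y,z,w)$ is feasible for CC-(ℓ, S). Since the two objectives agree, CC-(ℓ, S) is a valid model for SLS.*

*Proof* Let $(x,s,y,z)$ be feasible for SLS. By (2), for each $i$ there is a least $r_i\in[q_i^*]$ with $z_{\sigma^i_{r_i}}=0$. Let $w^i$ have threshold $r_i$, so that (7) and (8) hold. As (6) is the case $S=\emptyset$ of (10), only (10) remains.

Fix $\ell$ and put $\omega=\sigma^\ell_{r_\ell}$. For $t\in[\ell]$, let $u_t$ be the length of

$$I_t=(X_{t-1},X_t]\cap(0,D_{\omega\ell}].$$

Thus $u_t$ counts how many of the first $D_{\omega\ell}$ units are produced in period $t$. Since $z_\omega=0$, (1) gives $X_\ell\ge D_{\omega\ell}$ and $X_{t-1}\ge D_{\omega,t-1}$. Hence the sets $I_t$ partition $(0,D_{\omega\ell}]$, and $I_t\subseteq(D_{\omega,t-1},D_{\omega\ell}]$. It follows that

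$$u_t\le x_t\qquad\text{and}\qquad u_t\le\bar D_{t\ell}\,y_t,$$

where the factor $y_t$ may be inserted because $I_t$ is empty when $y_t=0$, by (4). Therefore, for every $S\subseteq[\ell]$,

$$\sum_{t\in\bar S}x_t+\sum_{t\in S}\bar D_{t\ell}\,y_t\ \ge\ \sum_{t=1}^{\ell}u_t\ =\ D_{\omega\ell}\ =\ D_{\sigma^\ell_{r_\ell}}.$$

Adding (9) with $i=\ell$ gives (10).

Conversely, let $(x,s,y,z,w)$ be feasible for CC-(ℓ, S), and let $r_i$ be the threshold of $w^i$. Only (1) needs checking, and it is trivial when $z_\omega=1$. If $z_\omega=0$, then (8) forces $\omega=\sigma^i_j$ for some $j\ge r_i$. Then (6) and (9) give $X_i\ge D_{\sigma^i_{r_i}}\ge D_{\omega i}$. □

**Remark 1** The count above takes the place of three parts of the proof in [12]:

- the separate verification of the covering constraint (6);
- the case in which $S$ contains no setup;
- the case in which $S$ has a first setup, which is handled there by the chain of relations (25)–(28).

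Here the numbers $u_t$ are the same for all $2^\ell$ sets $S$, and $S$ only selects which of their two upper bounds enters the sum. The converse direction is obtained in [12] by citing [9]. Here it is read off from (9).

## 3 Conclusions

The CC-(ℓ, S) inequalities come from partitioning their right-hand side. The terms in $w$ account for the part above the cumulative demand of the highest-ranked satisfied scenario, and the production and setup terms account for the part below it.

Constraint (4) is used only to conclude that nothing is produced without a setup, so the proof holds for arbitrary production capacities. Likewise, $\bar D_{t\ell}$ is used only as an upper bound on $u_t$, and any smaller number that bounds $u_t$ for all feasible solutions could take its place. We have not studied how much such coefficients would improve the linear programming relaxation.
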